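# Legato: The Exact Limit of Frequency Control for Hierarchical Federated Learning on Homogeneous Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based synchronization schemes for hierarchical federated learning (HFL), such as *Arena*, give each edge its own aggregation frequencies while the learning rate and the averaging weights stay fixed. We determine how much this freedom can gain in the worst case when $M$ equally weighted edges share a strongly convex quadratic loss and use exact gradients. Let the curvature lie in $[\mu,L]$ and let $\kappa=L/\mu$. For learning rates $\eta\le 2/(L+\mu)$, equal frequencies are optimal. For $2/(L+\mu)<\eta<1/\mu$, no scheme has a convergence rate per sequential step above $2\operatorname{arsinh}\big(\sqrt{\eta L-1}/(\kappa-1)\big)$. An explicit fixed assignment of frequencies, *Legato*, attains this rate as $M\to\infty$. For fixed $\eta L>2$, with $M$ and then $\kappa$ large, it is simultaneously optimal in time, energy and cloud rounds, including the leading constants. With $\eta$ tuned, the best speed-up over equal frequencies is $(1+o(1))\ln M/(2\ln\ln M)$ for fixed schemes, as $\kappa$ and then $M$ grow. It is $\Theta(\sqrt{\min\{M,\kappa\}})$, for $\kappa\ge2$, for time-varying schemes that may leave edges idle.

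## 1 Introduction

Hierarchical federated learning (HFL) [2] places edge servers between the devices and the cloud, so that most model averaging happens over short links. Its performance depends on when the models are averaged. Qi *et al.* [1] propose *Arena*, in which a reinforcement learning agent chooses two aggregation frequencies for every edge in every cloud round. The agent seeks high accuracy within a time limit and at low energy. It controls neither the learning rate nor the averaging weights.

The analysis in [1] assumes a smooth loss shared by all devices and a small learning rate. Its Theorem 1 credits the averaged model with a descent proportional to the *largest* frequencies in use. This suggests a basic question. Can an average of edges that do unequal amounts of work keep up with the busiest edge, or outrun it, and by how much?

Existing results do not answer this. The lower bounds for local SGD in [6]–[9] give every client the same number of steps. Classical acceleration needs varying step sizes or signed combinations of iterates [13], [14], and a frequency controller chooses neither. It can only form averages whose weights are nonnegative multiples of $1/M$. For smooth convex losses and the usual step sizes, such averaging is worse than returning the last iterate [12].

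In this paper, we answer the question for a common strongly convex quadratic loss, exact gradients and equal clusters. These instances satisfy both assumptions of [1], so our lower bounds constrain every improvement of its theorem under those assumptions. Within this model, our contributions are the following.

- **A lower bound for all schemes.** For $2/(L+\mu)<\eta<1/\mu$, we bound the time, energy and cloud rounds of every scheme (Theorem 1). In high dimension, an agent that knows the loss can improve the error only by a factor of order the square root of its time budget (Proposition 1).
- **A matching construction.** *Legato* assigns frequencies using the Legendre addition theorem. It attains the optimal rate as $M\to\infty$ (Theorem 2). For fixed $\eta L>2$, with $M$ and then $\kappa$ large, it meets all three lower bounds at once (Theorem 3). At these learning rates, each edge alone diverges in the worst case.
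- **A separation between kinds of schemes.** Worst-case convergence is possible exactly when $\eta L<2M$ (Theorem 4). With $\eta$ tuned and $\kappa$ large, fixed schemes gain a factor $(1+o(1))\ln M/(2\ln\ln M)$. Time variation without idle edges asymptotically gains at most twice that. Time variation with idle edges gains $\Theta(\sqrt M)$ (Theorem 5).

Section 2 gives the model and two motivating examples. Section 3 proves the lower bound and designs *Legato*. Section 4 compares classes of schemes, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Background and Motivation

### 2.1 Hierarchical Federated Learning

There are $N$ devices with equal amounts of data, divided equally among $M\ge2$ edges. In cloud round $k$, edge $j$ starts from the global model $w(k)$. It performs $\gamma_{2,k}^j$ edge aggregations, each after $\gamma_{1,k}^j$ gradient steps with learning rate $\eta>0$. The mean of the $M$ edge models is $w(k+1)$.

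Write $h_k^j=\gamma_{1,k}^j\gamma_{2,k}^j$. An edge with $h_k^j=0$ is *idle* and contributes $w(k)$ to the mean. A *scheme* with $R$ cloud rounds is a table of nonnegative integers $h_k^j$, not all zero. Its *time* and *energy* are

$$T=\sum_{k=0}^{R-1}\max_j h_k^j,\qquad E=\sum_{k=0}^{R-1}\frac1M\sum_{j=1}^M h_k^j .$$

Thus $T$ counts sequential gradient steps, and $E$ counts gradient steps per device. Except in Section 4.5, we assume the following.

**Assumption 1**: The loss is $f(w)=\frac12(w-w^*)^{\top}A(w-w^*)$, where $A$ is symmetric, $\mu I\preceq A\preceq LI$ and $0<\mu<L$.

**Assumption 2**: Every device uses the exact gradient of $f$.

Put $\kappa=L/\mu$, $r=1-\eta\mu$ and $\rho=\eta L-1$. Define

$$p_k(z)=\frac1M\sum_{j=1}^M z^{h_k^j},\qquad P=\prod_{k=0}^{R-1}p_k .$$

We call $p_k$ a *round polynomial*. The round polynomials are exactly those whose coefficients are nonnegative multiples of $1/M$ with sum one. We have

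$$w(R)-w^*=P(I-\eta A)\,(w(0)-w^*),\qquad T=\deg P,\qquad E=P'(1).$$

The worst-case value of $\|w(R)-w^*\|/\|w(0)-w^*\|$ is therefore

$$\|P\|:=\max_{-\rho\le z\le r}|P(z)| .$$

We call $\|P\|$ the *error* of the scheme and $T^{-1}\ln(1/\|P\|)$ its *rate*. Repeating a scheme does not change its rate. Equal frequencies give $P=z^T$, whose best rate is $\ln\frac{\kappa+1}{\kappa-1}$, attained at $\eta=2/(L+\mu)$. This value lies between $2/\kappa$ and $2/(\kappa-1)$. The *speed-up* of a scheme is its rate divided by this value.

### 2.2 How Unequal Frequencies Affect HFL

**A small learning rate.** For exact gradients, Theorem 1 of [1] asserts that a round lowers $f$ by at least $\frac\eta2\widetilde\gamma_1\widetilde\gamma_2\|\nabla f(w(k))\|^2$, where $\widetilde\gamma_1,\widetilde\gamma_2$ are the largest frequencies. This can fail when the frequencies differ.

Take $f(w)=Lw^2/2$, $\eta L=0.1$, and five edges with $\gamma_2^j=1$ and $\gamma_1=(3,1,1,1,1)$. The step-size condition of [1] holds, since $1-0.03-0.3>0$. The asserted decrease is $0.3f(w(k))$. The round multiplies $w(k)$ by $0.8658$, so the true decrease is below $0.251f(w(k))$.

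**A large learning rate.** The opposite can happen when $\eta L>2$. The following lemma computes the speed-up on ill-conditioned problems.

**Lemma 1.** *Fix $\rho>0$ and a nonconstant round polynomial $p$ with $|p|<1$ on $[-\rho,0]$. As $\kappa\to\infty$ with $\eta L=1+\rho$,*

$$\kappa\ln(1/\|p\|)\to(1+\rho)\,p'(1).$$

*Hence the speed-up of $p$ tends to $(1+\rho)p'(1)/(2\deg p)$.*

*Proof.* The polynomial $p$ increases on $[0,1]$ to $p(1)=1$, and $r=1-(1+\rho)/\kappa$. For large $\kappa$ this gives $\|p\|=p(r)=1-(1+\rho)p'(1)/\kappa+O(\kappa^{-2})$. ∎

Let two edges run one and two steps, so that $p(z)=z(1+z)/2$. Lemma 1 applies to every $0<\rho<2$, and the limiting speed-up approaches $9/8$ as $\eta L\uparrow3$. Two edges that are individually unstable can thus beat optimally tuned equal frequencies.

### 2.3 Feedback

An agent may choose frequencies after observing the models. Every run still produces some table $h_k^j$. The next proposition gives one instance that is hard for all tables. It therefore covers adaptive and randomized agents, even those that know $f$.

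**Proposition 1.** *For every $n\ge1$, there are a loss in dimension $n+1$ satisfying Assumption 1 and a point $w(0)\ne w^*$ such that every $\eta$ and every scheme with $T\le n$ satisfy*

$$\|w(R)-w^*\|\ge\frac{\|P\|}{\sqrt{2n+1}}\,\|w(0)-w^*\| .$$

*Proof.* Let $\lambda(\theta)=\frac{L+\mu}2+\frac{L-\mu}2\cos\theta$. Take $A$ diagonal with entries $\lambda\big(\frac{(2i+1)\pi}{2n+2}\big)$ for $0\le i\le n$. Let every coordinate of $w(0)-w^*$ equal $(n+1)^{-1/2}$.

Write $P(1-\eta\lambda(\theta))=\sum_{s=0}^n e_s\cos s\theta$. By discrete orthogonality of the cosines, $\|w(R)-w^*\|^2=e_0^2+\frac12\sum_{s\ge1}e_s^2$. Cauchy–Schwarz gives $\|P\|\le\sum_s|e_s|\le\sqrt{2n+1}\,\|w(R)-w^*\|$. ∎

## 3 Legato Design

We call the learning rate *long* if $2/(L+\mu)<\eta<1/\mu$, or equivalently $0<r<\rho$. Two quantities govern this range:

$$c=\frac{(\rho+r)^2}{4\rho},\qquad a=2\operatorname{arsinh}\frac{1-r}{2\sqrt c}=2\operatorname{arsinh}\frac{\sqrt{\eta L-1}}{\kappa-1}. \tag{1}$$

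We first prove a lower bound by a conformal map. Composing the same map with Legendre polynomials then gives *Legato*, a **Leg**endre alloc**at**i**o**n of frequencies.

### 3.1 Conformal Map

A polynomial with nonnegative coefficients that is small at $r$ is small on the whole disc $|z|\le r$. The relevant set is therefore a disc with a segment attached,

$$K=\{z\in\mathbb C:|z|\le r\}\cup[-\rho,-r].$$

Let $J(\zeta)=(\zeta+\zeta^{-1})/2$ and

$$X(z)=1+\frac{(z-r)^2}{2cz}=1-\frac rc+\frac rc\,J(z/r). \tag{2}$$

The next lemma is the Bernstein–Walsh inequality [16], written out for $K$.

**Lemma 2.** *Let $0<r<\rho$ be any real numbers, and let $c=(\rho+r)^2/(4\rho)$. Then $c>r$ and $X(z)\in[-1,1]$ for $z\in[-\rho,-r]$. If a polynomial $P$ of degree $T$ satisfies $|P|\le\varepsilon$ on $K$, then its leading coefficient has modulus at most $\varepsilon c^{-T}$, and*

$$|P(x)|\le\varepsilon\exp\Big(2T\operatorname{arsinh}\frac{x-r}{2\sqrt{cx}}\Big)\qquad\text{for all }x>r. \tag{3}$$

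*Proof.* We have $c-r=(\rho-r)^2/(4\rho)>0$. The map $J$ sends $|\zeta|>1$ conformally onto $\mathbb C\setminus[-1,1]$. Hence $X$ sends $|z|>r$ conformally onto $\mathbb C\setminus[1-2r/c,1]$. Since $X(-\rho)=-1$, it sends $[-\rho,-r]$ onto $[-1,1-2r/c]$.

It follows that $\Phi=J^{-1}\circ X$ maps $\mathbb C\setminus K$ conformally onto $|\zeta|>1$. Moreover, $|\Phi|\to1$ at the boundary of $K$, and $\Phi(z)\sim z/c$ at infinity. So $P/\Phi^T$ is analytic outside $K$, including at infinity. By the maximum principle, its modulus is at most $\varepsilon$.

Evaluating at infinity bounds the leading coefficient. For $x>r$ we have $\cosh\ln\Phi(x)=X(x)$, which gives (3). ∎

### 3.2 Lower Bound

**Theorem 1.** *Under Assumptions 1 and 2, with a long learning rate, every scheme satisfies*

$$\|P\|\ge\max\{e^{-aT},\ r^{E},\ c^{T}M^{-R}\}. \tag{4}$$

*In particular, suppose that $\|P\|\le\varepsilon<1$ and put $\ell=\ln(1/\varepsilon)$. Then*

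$$T\ge\frac{\ell}{a},\qquad E\ge\frac{\ell}{\ln(1/r)},\qquad\text{and, if }c\ge1,\quad R\ge\Big(1+\frac{\ln c}{a}\Big)\frac{\ell}{\ln M}. \tag{5}$$

*Proof.* The coefficients of $P$ are nonnegative, so $|P(z)|\le P(r)\le\|P\|$ for $|z|\le r$. Thus $|P|\le\|P\|$ on $K$.

Taking $x=1$ in (3) gives $1=P(1)\le\|P\|e^{aT}$. The coefficients of $P$ form a probability distribution with mean $E$, so Jensen's inequality gives $P(r)\ge r^E$. Each $p_k$ has leading coefficient at least $1/M$, so Lemma 2 gives $M^{-R}\le\|P\|c^{-T}$.

This proves (4) and the first two bounds in (5). For the third, combine $R\ln M\ge\ell+T\ln c$ with $T\ge\ell/a$. ∎

For unequal clusters, the same proof applies with $E$ weighted by cluster size and $1/M$ replaced by the smallest averaging weight.

### 3.3 Frequency Profiles

To match Theorem 1, we need polynomials that nearly attain (3) and have nonnegative coefficients. Let $\mathcal P_n$ be the Legendre polynomial and $\mathcal P_n^s$ the associated Legendre function. Put $g_n=4^{-n}\binom{2n}{n}$, so that $g_n\ge1/(2\sqrt n)$ for $n\ge1$.

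We use three classical facts [17]. First, $|\mathcal P_n|\le\mathcal P_n(1)=1$ on $[-1,1]$. Second,

$$\mathcal P_n(\cosh y)=\sum_{i=0}^n g_ig_{n-i}\,e^{(n-2i)y}. \tag{6}$$

Third, the addition theorem states that

$$\mathcal P_n(\cos^2\psi+\sin^2\psi\cos\theta)=\sum_{s=0}^n b_{n,s}\cos s\theta, \tag{7}$$

where $b_{n,0}=\mathcal P_n(\cos\psi)^2$ and $b_{n,s}=2\frac{(n-s)!}{(n+s)!}\mathcal P_n^s(\cos\psi)^2$ for $s\ge1$.

Choose $\psi$ with $\sin^2\psi=r/c$. Define the *profiles* by $B_0=1$ and, for $n\ge1$,

$$Q_n(z)=\sum_{s=0}^n b_{n,s}(z/r)^s,\qquad B_n=\frac{c^n}{2g_n}Q_n .$$

**Lemma 3.** *Let the learning rate be long and put $\Lambda=ce^a$. Then $\Lambda>1$. Each $B_n$ is monic of degree $n$, has nonnegative coefficients, and satisfies*

$$\tfrac12\Lambda^n\le B_n(1)\le2\sqrt{n+1}\,\Lambda^n,\qquad\|B_n\|\le3\sqrt{n+1}\,c^n. \tag{8}$$

*Proof.* Since $c>r$, we have $\cosh a=1+\frac{(1-r)^2}{2c}<\cosh\ln(1/r)$, and so $e^{-a}>r$. By (1), $\Lambda=(1-r)^2/(1-e^{-a})^2>1$.

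The remaining claims are clear for $n=0$, so let $n\ge1$. The $b_{n,s}$ are nonnegative. Setting $\theta=0$ in (7) shows that they sum to one. Hence $|Q_n|\le1$ on $|z|\le r$. By (2) and (7),

$$Q_n(z)+Q_n(r^2/z)=2\mathcal P_n(X(z)) \tag{9}$$

holds on $|z|=r$. Both sides are Laurent polynomials, so (9) holds for all $z\ne0$. We use it in three places.

- As $z\to\infty$, we have $X(z)\sim z/(2c)$. By (6), the leading coefficient of $\mathcal P_n$ is $2^ng_n$. So that of $Q_n$ is $2g_nc^{-n}$, and $B_n$ is monic.
- For $z\in[-\rho,-r]$, we have $|X(z)|\le1$ and $|r^2/z|\le r$. So $|Q_n(z)|\le3$ there, and $\|Q_n\|\le3$.
- At $z=1$, we have $X(1)=\cosh a$ and $0\le Q_n(r^2)\le Q_n(1)$. By (6), $g_ne^{na}\le\mathcal P_n(\cosh a)\le e^{na}$. So $g_ne^{na}\le Q_n(1)\le2e^{na}$.

Multiplying the last two conclusions by $c^n/(2g_n)$ gives (8). ∎

### 3.4 Workflows

The polynomial $B_H/B_H(1)$ has the desired error, but its coefficients need not be multiples of $1/M$. A rounding error in the coefficient of $z^s$ is magnified by $\rho^s$. We therefore make each correction with a whole profile, whose norm is only about $c^s$.

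Let $D_n=\sum_{i=0}^nB_i(1)$. Given a round length $H\ge1$ with $D_H\le M$, *Legato* proceeds as follows.

**Step 1.** Set $m_H=M$.

**Step 2.** For $n=H,H-1,\dots,1$, put $y_n=(m_n-D_{n-1})/B_n(1)$. Choose the unique $t_n\in(y_n-1,y_n]$ for which the coefficient of $z^n$ in $\sum_{i=n}^Ht_iB_i$ is an integer. This is possible because $B_n$ is monic. Then set $m_{n-1}=m_n-t_nB_n(1)$.

**Step 3.** Set $t_0=m_0$ and expand $\sum_{n=0}^Ht_nB_n(z)=\sum_{s=0}^HM_sz^s$.

**Step 4.** In every cloud round, let exactly $M_s$ edges use frequencies with $\gamma_1\gamma_2=s$.

The assignment is computed once and uses no feedback.

### 3.5 Convergence Analysis of Legato

**Theorem 2.** *Under Assumptions 1 and 2, let the learning rate be long and put $c_+=\max\{c,1\}$. If $H\ge1$ and*

$$M\ge2(H+1)^3(c_+e^a)^{H+1}, \tag{10}$$

*then Legato produces a round polynomial $p$ of degree $H$ with*

$$e^{-aH}\le\|p\|\le12\sqrt{H+1}\,e^{-aH}. \tag{11}$$

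*Proof.* The lower bound is Theorem 1. We show that the assignment is valid and then bound its error.

**Part 1**: By Lemma 3, $D_n\le2(n+1)^{3/2}\Lambda^n$, so (10) gives $m_H\ge D_H$. Suppose that $n\ge1$ and $m_n\ge D_n$. Then $y_n\ge1$, so $t_n>0$. The choice of $t_n$ also gives

$$D_{n-1}\le m_{n-1}<D_n. \tag{12}$$

By induction, every $t_n$ is positive. Hence all $M_s$ are nonnegative and $M_H>0$.

Profiles of degree below $n$ do not affect the coefficient of $z^n$, so $M_1,\dots,M_H$ are integers. Since $\sum_sM_s=\sum_nt_nB_n(1)=M$, the number $M_0$ is also an integer. Thus $p=M^{-1}\sum_nt_nB_n$ is a round polynomial of degree $H$.

**Part 2**: By (8), $t_H\le M/B_H(1)\le2M\Lambda^{-H}$. For $n<H$, (8) and (12) give

$$t_n\le\frac{m_n}{B_n(1)}\le\frac{D_{n+1}}{B_n(1)}\le4(H+1)^{3/2}\Lambda .$$

Therefore

$$\|p\|\le\frac1M\sum_{n=0}^Ht_n\|B_n\|\le6\sqrt{H+1}\,e^{-aH}+\frac{12(H+1)^3\Lambda c_+^H}{M}.$$

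By (10), the last term is at most $6e^{-aH}$. This proves (11). ∎

Fix $\eta$, $\mu$ and $L$, and take the largest $H$ allowed by (10). As $M\to\infty$, we have $H\sim\ln M/(a+\ln c_+)$ and $\ln(1/\|p\|)\sim aH$. Up to one final round, repeating $p$ then meets the bound on $T$ in (5) within a factor $1+o(1)$. When $c\ge1$, it meets the bound on $R$ as well. Idle edges are not needed for this, because $zp(z)$ has none and its error is at most $\rho\|p\|$.

The next theorem adds energy and shows that the required number of edges does not grow with $\kappa$.

**Theorem 3.** *Fix $\rho>1$ and $\delta\in(0,1)$, and let $\eta L=1+\rho$. With $\ell=\ln(1/\varepsilon)$, put*

$$T^*=\frac{\kappa\ell}{2\sqrt\rho},\qquad E^*=\frac{\kappa\ell}{1+\rho},\qquad R^*=\frac{T^*}{\ln M}\,\ln\frac{(1+\rho)^2}{4\rho}.$$

*For every $M\ge M_0(\rho,\delta)$, there are a Legato assignment and a number $\kappa_0$ such that the following hold under Assumptions 1 and 2, for all $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$.*

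1. *Every scheme with error at most $\varepsilon$ has $T\ge(1-\delta)T^*$, $E\ge(1-\delta)E^*$ and $R\ge(1-\delta)R^*$.*
2. *Repeating the assignment reaches error at most $\varepsilon$ with $T\le(1+\delta)T^*$, $E\le(1+\delta)E^*$ and $R\le(1+\delta)R^*$.*

*Proof.* Write $c_1=(1+\rho)^2/(4\rho)>1$.

**Part 1**: For large $\kappa$, the learning rate is long. As $\kappa\to\infty$,

$$\kappa a\to2\sqrt\rho,\qquad\kappa\ln(1/r)\to1+\rho,\qquad c\to c_1. \tag{13}$$

The first claim now follows from (5).

**Part 2**: Let $\delta'>0$ be small. By (13), we can fix an auxiliary condition number whose parameters $r_0\in(0,1)$, $a_0$ and $c_0>1$ satisfy

$$\frac{a_0}{\ln(1/r_0)}\ge(1-\delta')\frac{2\sqrt\rho}{1+\rho},\qquad a_0+\ln c_0\le(1+\delta')\ln c_1 .$$

For all large $M$, Theorem 2 with these parameters gives a round polynomial $p$ of degree

$$H\ge(1-2\delta')\frac{\ln M}{\ln c_1}$$

such that $|p|\le e^{-(1-\delta')a_0H}<1$ on $[-\rho,r_0]$. Jensen's inequality gives $r_0^{\,p'(1)}\le p(r_0)$, and hence

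$$p'(1)\ge(1-\delta')^2\,\frac{2\sqrt\rho}{1+\rho}\,H .$$

Now keep $p$ fixed and let $\kappa\to\infty$. By Lemma 1, error $\varepsilon$ is reached after

$$R=\Big\lceil\frac{\ell}{\ln(1/\|p\|)}\Big\rceil=(1+o(1))\frac{\kappa\ell}{(1+\rho)p'(1)}$$

rounds, uniformly in $\ell\ge\ln2$. Substitute the two preceding bounds into $E=Rp'(1)$, $T=RH$ and $R=T/H$. The second claim follows when $\delta'$ is small enough. ∎

## 4 Evaluation

In this section, we compare classes of schemes analytically.

### 4.1 Settings

The baseline is *Vanilla-HFL*, with equal frequencies and the best learning rate. Motivated by the schemes studied in [1], we consider three larger classes.

- *Fixed* schemes use the same assignment in every round.
- *Busy* schemes may change the assignment but never leave an edge idle.
- *General* schemes may use any table of frequencies.

Let $S_{\rm fix}$, $S_{\rm busy}$ and $S_{\rm gen}$ be the suprema of the speed-up over $\eta$ and the respective class.

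We use standard facts about the Chebyshev polynomial $\mathcal T_n$ [13], [14]. For $0<x_0<1$, put $\omega(x)=\frac{1+x_0-2x}{1-x_0}$ and $\varphi=2\operatorname{artanh}\sqrt{x_0}$. Then

$$C(x):=\frac{\mathcal T_n(\omega(x))}{\cosh n\varphi}=\prod_{i=1}^n(1-u_ix),\qquad1<u_i<\frac1{x_0},\qquad\sum_{i=1}^nu_i=\frac{n\tanh n\varphi}{\sqrt{x_0}}. \tag{14}$$

The last identity follows by differentiating at $0$. The maximum of $|C|$ on $[x_0,1]$ is $1/\cosh n\varphi$. No polynomial of degree at most $n$ with value one at $0$ has a smaller maximum there. Taking $x_0=1/\kappa$, we see that every scheme satisfies

$$\|P\|\ge\frac1{\cosh T\varphi_\kappa},\qquad\varphi_\kappa:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}=2\operatorname{arsinh}\frac1{\sqrt{\kappa-1}}. \tag{15}$$

### 4.2 Impact of the Learning Rate

**Theorem 4.** *Under Assumptions 1 and 2, a scheme with error below one exists if and only if $\eta L<2M$. For fixed $\eta,\mu,L$, the supremum of the rate over all schemes tends, as $M\to\infty$, to*

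$$\begin{cases}-\ln(1-\eta\mu),&\eta\le\frac2{L+\mu},\\[3pt]2\operatorname{arsinh}\dfrac{\sqrt{\eta L-1}}{\kappa-1},&\frac2{L+\mu}<\eta<\frac1\mu,\\[3pt]\varphi_\kappa,&\eta\ge\frac1\mu .\end{cases}$$

*These values are upper bounds for every $M$. In the first case, equal frequencies attain the bound.*

*Proof.* **Part 1**: If $\eta L<2M$, then $p(z)=(M-1+z)/M$ has $\|p\|<1$. If $\eta L\ge2M$, then $\rho\ge2M-1$. In that case, every round polynomial of degree $h\ge1$ satisfies

$$|p(-\rho)|\ge\frac{\rho^h-(M-1)\rho^{h-1}}M\ge1 .$$

A round polynomial of degree zero equals one. So $\|P\|\ge1$.

**Part 2**: In the first case, $\|P\|\ge P(r)\ge r^T=\|z^T\|$. The second case follows from Theorems 1 and 2.

In the third case, (15) is the upper bound. Take $x_0=1/\kappa$ in (14). Since $u_i<\kappa\le\eta L$, each linear factor of $C((1-z)/(\eta L))$ has nonnegative coefficients with sum one. This polynomial is therefore a limit of round polynomials of degree $n$ as $M\to\infty$. Its rate is $n^{-1}\ln\cosh n\varphi_\kappa$, which tends to $\varphi_\kappa$. ∎

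The step-size condition of [1] forces $\eta L\le1$, which lies in the first case. Under that condition, no frequency controller improves the worst-case rate of equal frequencies in our model.

### 4.3 Impact of the Number of Edges

**Theorem 5.** *Under Assumptions 1 and 2, the following hold, where $o(1)$ refers to $M\to\infty$.*

1. *Both $\liminf_{\kappa\to\infty}S_{\rm fix}$ and $\limsup_{\kappa\to\infty}S_{\rm fix}$ equal $(1+o(1))\dfrac{\ln M}{2\ln\ln M}$. This is achieved without idle edges.*
2. *For $\kappa\ge2M$, we have $S_{\rm busy}\le(1+o(1))\dfrac{\ln M}{\ln\ln M}$.*
3. *For $M\ge2$ and $\kappa\ge2$, we have $S_{\rm gen}=\Theta\big(\sqrt{\min\{M,\kappa\}}\big)$, with absolute constants.*

*Proof.* We prove the three upper bounds and then give two constructions.

**Part 1**: Consider a scheme with rate $\alpha>0$ and put $v=(\kappa-1)\alpha/2$. Its speed-up is at most $v\kappa/(\kappa-1)$. From (15) and $\ln\cosh y\le\min\{y,y^2/2\}$ for $y\ge0$, we get

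$$v\le\min\{\sqrt{\kappa-1},\,T\}. \tag{16}$$

In the first case of Theorem 4, $v\le1$. In the second, $v\le\sqrt\rho$. In the third, $v\le\sqrt{\kappa-1}\le\sqrt\rho$. Therefore

$$v>1\quad\Longrightarrow\quad\eta>\frac2{L+\mu}\ \text{ and }\ v^2\le\rho<2M-1. \tag{17}$$

Together with (16), this proves the upper bound in claim 3.

Now let $\kappa\ge2M$. We may assume that $v>2$. Since $\eta\mu<2M/\kappa\le1$, the learning rate is long. Also $c\ge\rho/4\ge v^2/4$, so (4) gives

$$(v^2/4)^{T/R}\le M. \tag{18}$$

For a fixed scheme we may take $R=1$, and then $T\ge v$ by (16). Hence $2v\ln(v/2)\le\ln M$, which gives the upper bound in claim 1.

For a busy scheme, $E\ge R$. We have $|P|\le1$ on the unit disc and on $[-\rho,-1]$. Apply Lemma 2 with radius $1$ in place of $r$, and write $c_1=(1+\rho)^2/(4\rho)$. With Jensen's inequality, we obtain

$$x^E\le P(x)\le\exp\big(T(x-1)/\sqrt{c_1}\big)\qquad\text{for }x>1 .$$

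Letting $x\downarrow1$ gives $E\le T/\sqrt{c_1}\le2T/v$. So $T/R\ge v/2$, and (18) gives $v\ln(v/2)\le\ln M$. This proves claim 2.

**Part 2**: We construct a fixed scheme. Fix $\tau\in(0,1)$, and apply (14) with

$$n=H=\Big\lfloor\frac{(1-\tau)\ln M}{2\ln\ln M}\Big\rfloor,\qquad x_0=\tanh^2\frac{\tau}{2H}.$$

Then $H\varphi=\tau$. Set $\eta L=\max_iu_i$ and $q(z)=C((1-z)/(\eta L))$. Each linear factor of $q$ has nonnegative coefficients with sum one, and one factor equals $z$. Hence $q(0)=0$ and $q'(1)\ge1$. Moreover,

$$|q|\le\frac1{\cosh\tau}\ \text{ on }[-\rho,0],\qquad\eta L\,q'(1)=\sum_iu_i\ge2H^2\,\frac{\tanh\tau}\tau .$$

Round the coefficients of $z^2,\dots,z^H$ down to multiples of $1/M$, and add the removed mass to the coefficient of $z$. The result is a round polynomial $p$ of degree at most $H$ with no idle edge. It satisfies $p'(1)\ge q'(1)-H^2/M$. Since $\rho<1/x_0$, on $[-\rho,0]$ we have

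$$|p-q|\le\frac{2Hx_0^{-H}}M=\frac{e^{(2+o(1))H\ln H}}M\le M^{-\tau+o(1)} .$$

So $|p|<1$ on $[-\rho,0]$ for large $M$. By Lemma 1, the speed-up of $p$ tends, as $\kappa\to\infty$, to at least $(1-o(1))H\tanh(\tau)/\tau$. Since $\tau$ is arbitrary, claim 1 follows.

**Part 3**: We construct a general scheme. Let $\Gamma=\min\{M,\kappa\}$ and $n=\lfloor\sqrt\Gamma\rfloor$. If $n=1$, equal frequencies suffice, so let $n\ge2$.

Set $\eta=M/L$, and write $x=\lambda/L\in[1/\kappa,1]$ for a curvature $\lambda$. A round in which $d$ edges take one step and the others are idle multiplies that component by $1-dx$. We view $P$ as a function of $x$.

Apply (14) with $x_0=1/n^2$, so that $n\varphi\ge2$. Let $W$ be a large integer and $d_i=\lfloor u_i\rfloor$. Round $u_i$ up to a multiple $u_i'=d_i+\theta_i$ of $1/W$. Note that $0\le\theta_i\le1$ and $1\le d_i<d_i+1\le n^2\le M$. The scheme consists of:

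- $W(1-\theta_i)$ rounds with $d=d_i$ and $W\theta_i$ rounds with $d=d_i+1$, for each $i$;
- $2nW$ rounds with $d=1$.

Its time is $T=3nW$. The weighted AM–GM inequality, applied to the squared factors, gives

$$|P|^{1/W}\le e^{-2nx}\prod_{i=1}^n\big((1-u_i'x)^2+x^2/4\big)^{1/2}.$$

As $W\to\infty$, the right side converges uniformly on $[0,1]$ to

$$G(x)=e^{-2nx}\,|1+\mathrm ix/2|^n\,|C(\tilde x)|,\qquad\tilde x=\frac{x}{1+\mathrm ix/2}.$$

Let $x\in[x_0,1]$. Then $\omega(x)\in[-1,1]$ and $|\omega(\tilde x)-\omega(x)|\le x^2/(1-x_0)\le4x^2/3$. Write $\omega(\tilde x)=\cos(\vartheta+\mathrm iy)$ with $\vartheta,y$ real. Then

$$\cosh y=\tfrac12\big(|\omega(\tilde x)-1|+|\omega(\tilde x)+1|\big)\le1+4x^2/3 .$$

So $|y|\le\sqrt{8/3}\,x$, and $|\mathcal T_n(\omega(\tilde x))|\le e^{\sqrt{8/3}\,nx}$. Also $|1+\mathrm ix/2|\le e^{x/8}$. Since $\sqrt{8/3}+1/8<2$, we obtain $G(x)\le1/\cosh2<1/e$. For large $W$, it follows that $|P|^{1/W}\le1/e$ on $[x_0,1]$.

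On $[1/\kappa,x_0]$, all factors lie in $[0,1]$. There,

$$|P|^{1/W}\le\exp\Big(-x\sum_iu_i\Big)\le\exp(-n^2\tanh(2)/\kappa).$$

Since $n^2\le\kappa$ and $n\ge\frac23\sqrt\Gamma$, the rate is at least $n\tanh(2)/(3\kappa)\ge\sqrt\Gamma/(5\kappa)$. This proves claim 3. ∎

### 4.4 Impact of the Round Length

The largest gains above use short rounds. Long rounds leave little to gain, whatever the learning rate.

**Corollary 1.** *Under Assumptions 1 and 2, let $\kappa\ge2M$ and put $\nu=\frac\kappa{\kappa-1}M^{R/(2T)}$. Every scheme with time $T$ and $R$ rounds has speed-up at most $\frac\kappa{\kappa-1}\big(\nu+\sqrt{\nu^2-1}\big)$.*

*Proof.* Define $v$ as in the proof of Theorem 5. We may assume that $v>1$. By (17), the learning rate is long and $v\le\sqrt\rho$. By (4), $c^T\le M^R$. Since $\sqrt c=(1-1/\kappa)J(\sqrt\rho)$, we get $J(v)\le J(\sqrt\rho)\le\nu$. Thus $v\le\nu+\sqrt{\nu^2-1}$. ∎

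The testbed of [1] has five edges. Twenty epochs on 1,200 samples with batch size 32 amount to about 750 steps per round. For $M=5$, $T/R\ge750$ and $\kappa\ge10^4$, Corollary 1 bounds the speed-up by $1.05$. This is consistent with the small improvement that [1] reports on IID data, although our model does not cover its neural networks.

### 4.5 Impact of Noise and Non-Quadratic Losses

Our worst-case lower bounds hold for every problem class that contains our instances. The constructions extend in two limited ways. Let $p$ be a fixed assignment of degree $H$ with $\|p\|<1$.

**Gradient noise.** Keep Assumption 1. Let each gradient carry a noise term $\xi$ that, given the past, has mean zero, has second moment at most $\sigma^2$, and is independent across devices. Put $Z=I-\eta A$, and let device $i$ take $h_i$ steps per round. Edge aggregation preserves each cluster's mean, so

$$w(k+1)-w^*=p(Z)(w(k)-w^*)-\frac\eta N\sum_{i=1}^N\sum_{s=0}^{h_i-1}Z^{h_i-1-s}\xi_{i,s}.$$

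The noise terms are orthogonal in mean square to each other and to the first term. Also $\|Z\|\le\max\{1,\rho\}$. Summing over rounds gives

$$\mathbb E\|w(R)-w^*\|^2\le\|p\|^{2R}\|w(0)-w^*\|^2+\frac{\eta^2H\max\{1,\rho\}^{2H}}{1-\|p\|^2}\cdot\frac{\sigma^2}N .$$

The accelerated rate thus persists down to a floor proportional to $\sigma^2/N$. The prefactor can be large, so the gain needs accurate gradients or large clusters.

**Non-quadratic losses.** Keep Assumption 2. Let $f$ be twice continuously differentiable near a minimizer $w^*$, with $\mu I\preceq\nabla^2f(w^*)\preceq LI$. The round map fixes $w^*$ and has Jacobian $p(I-\eta\nabla^2f(w^*))$ there. It therefore contracts by a factor arbitrarily close to $\|p\|$, or better, in a small enough neighborhood. We make no global claim for such losses.

## 5 Related Works

HFL is analyzed by Liu *et al.* in [2] and by Wang *et al.* in [3]. Wang and Joshi in [4] adapt a common synchronization period over time. Wang *et al.* in [5] show that unequal step counts bias the objective on non-IID data. Our model removes that bias and isolates the effect of unequal counts on speed.

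Woodworth *et al.* in [6] analyze local SGD on homogeneous quadratics, and [6]–[9] prove lower bounds on wider classes. All of them use a common number of local steps. M. Wang in [10] finds an exact trade-off between bias and conditioning for heterogeneous quadratics, but excludes client-dependent and changing local updates. Khaled *et al.* in [11] accelerate local SGD by changing the server optimizer. *Legato* keeps plain averaging.

Luner and Grimmer in [12] give the closest result on averaging. They prove that convex combinations of gradient descent iterates cannot improve the smooth convex worst case for several standard step-size rules. The first case of Theorem 4 is an elementary quadratic counterpart. The idea that averaging can stabilize an iteration goes back at least to Mann [15]. The rate $\varphi_\kappa$ in the third case is the Chebyshev rate of Young [13] and of Golub and Varga [14]. Part 2 of the proof of Theorem 5 uses damped Chebyshev polynomials, as in stabilized Runge–Kutta methods [22], and Part 3 emulates Young's step sizes with integer counts.

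Our tools are classical. The Bernstein–Walsh inequality can be found in [16]. The positivity in (7) is the one used in Weinstein's proof of the Bieberbach conjecture [18]. Meyer *et al.* in [19] use a related positivity in Runge–Kutta–Legendre methods. Bergweiler and Eremenko in [20] characterize the limiting zero distributions of polynomials with positive coefficients, without an integrality constraint. Correcting coefficients one at a time with small monic polynomials is standard in integer polynomial approximation [21]. Section 3.4 adapts this method to preserve nonnegativity and the total $M$.

To our knowledge, the exact rate for long learning rates, the joint optimum in Theorem 3, and the dependence on $M$ in Theorem 5 are new.

## 6 Conclusion

We have determined how far control of aggregation frequencies can accelerate HFL on a common strongly convex quadratic with exact gradients and equal clusters. Under the step-size condition of *Arena*, it cannot improve the worst-case rate of equal frequencies. With a long learning rate, the optimal rate tends to $2\operatorname{arsinh}(\sqrt{\eta L-1}/(\kappa-1))$ as the number of edges grows, and a fixed assignment attains this limit. With the learning rate tuned and $\kappa$ large, a gain polynomial in $M$ requires both time variation and idle edges. The corresponding limits for general smooth convex losses, and at a prescribed noise level, are not settled here.
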